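\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}
\newcommand{\tX}{\tilde X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\title{On the Number of Neurons Selected by Weight Decay\\ in Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

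\begin{document}
\maketitle

\begin{abstract}
Weight decay acts on a shallow ReLU network as an $\ell_1$ penalty over neurons, and its minimisers have finite width even when infinitely many neurons are available. How wide are they? For $n$ points in dimension $d$, the representer theorem provides a minimiser with at most $n$ neurons, whereas $O(n/d)$ neurons are enough to fit the data.

We prove that on noisy data the representer theorem gives the right order. For Gaussian inputs, any polynomial sample size $n\ge Cd$, and all bounded label vectors outside a set of exponentially small volume, every minimum-norm interpolant has at least $cn$ neurons. The same holds for the penalised problem whenever the penalty is a small constant factor below the level that suppresses the noise. The $\ell_1$ solution is therefore wider than the sparsest interpolant by a factor of order $d$, the largest possible, even when the target is a single neuron.
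\end{abstract}

\section{Introduction}

Once the width is unrestricted, training a shallow ReLU network with weight decay amounts to minimising the total variation of a measure over neurons \cite{NTS14,Bac17}. This is a continuous $\ell_1$ problem, so one expects it to select few neurons. The expectation matters because mean-field convergence guarantees \cite{CB18} concern the minimisers of this problem, and a finite network can reach one only if it is wide enough to represent it.

De Dios and Bruna \cite{dDB20} confirmed the expectation qualitatively. With $n$ datapoints in $\R^d$, every minimiser has at most $O(n)^{O(d)}$ neurons. They left open when the $\ell_1$ solutions are also $\ell_0$ solutions, suggesting random data as the place to look, and how they relate to the small memorising networks of \cite{BELM20}.

The width of the narrowest minimiser lies between two classical bounds. It is at most $n$ by the representer theorem. For generic labels it is at least $n/(d+1)$, because each neuron has $d+1$ parameters, and $4\lceil n/d\rceil$ neurons do suffice to interpolate \cite{Bau88,BELM20}. In high dimension these bounds describe very different networks. When $n$ is a large multiple of $d$, one allows a bounded number of neurons and the other a number proportional to the sample size.

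We show that the upper bound is the correct one (Theorem \ref{thm:main}). For Gaussian inputs and $Cd\le n\le d^\kappa$, the labels for which some minimiser has fewer than $cn$ neurons form a set of exponentially small volume. This covers every bounded or sub-Gaussian target, once its labels carry independent noise of bounded density (Corollary \ref{cor:noise}). On the way we show that the minimal norm is $O(\sqrt{n/d})$, with no logarithmic factor (Proposition \ref{prop:norm}).

The intuition is that optimal neurons get stuck. Each one maximises a piecewise linear dual certificate, and it tends to settle where its hyperplane passes through nearly $d$ datapoints. Such a neuron responds to a change of labels almost only through its output weight, so about $n$ of them are needed. The difficulty is that the certificate depends on all the data. We handle this with a volume comparison: narrow minimisers would produce a large set of certificates whose neurons can move, and we show that such certificates are rare.

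\paragraph{Related Work:}
The bound of $n$ neurons is a case of general representer theorems \cite{Bac17,BCC19}. The set of minimisers is described by finite convex programs in \cite{PE20,MP23}. Del Grande, Brune and Carioni \cite{DBC26} recover finiteness by duality, and give conditions for uniqueness and for stability of the support under sufficiently small noise. Sparse planted networks are recovered under structural assumptions in \cite{AS21,WHCP22}. In dimension one the minimisers are understood in detail \cite{SESS19,BF23}, but there the two bounds above have the same order. In higher dimension, minimum-norm interpolants of parities need not be ridge functions \cite{AHS23}, and nonconvex penalties have been proposed to obtain the sparsest interpolant \cite{NN25}. We know of no earlier lower bound on the width of minimisers, for high-dimensional random data, that improves on the parameter count.

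Several ingredients are borrowed. Differentiating a solution with respect to the labels is how degrees of freedom are computed for the Lasso \cite{ZHT07} and its continuous version \cite{PP22}. The picture of stuck neurons resembles the isostatic minima predicted for the perceptron with linear cost \cite{FSU19}. We use Minty's parametrisation of monotone maps \cite{Min62}, and the balance between nets and small-ball probabilities familiar from random matrix theory \cite{RV08}.

\section{Preliminaries}

\subsection{Networks as Measures and the Training Problem}

Write $\sigma(t)=\max(t,0)$ and $\tx=(x,1)$. A neuron is a point $\theta\in\Sd\subset\R^{d+1}$; its first $d$ coordinates form its \emph{weight part}. A signed measure $\nu$ on $\Sd$ defines the network $f_\nu(x)=\int\sigma(\theta\cdot\tx)\,d\nu(\theta)$. For $\lambda>0$ we consider
\begin{equation}\label{eq:problem}
\min_\nu\ \frac1{2n}\sum_{i=1}^n\big(f_\nu(x_i)-y_i\big)^2+\lambda\|\nu\|_{\mathrm{TV}} .
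\end{equation}
For $\lambda=0$, problem \eqref{eq:problem} means minimising $\|\nu\|_{\mathrm{TV}}$ subject to $f_\nu(x_i)=y_i$ for all $i$. Let $m_\lambda(y)$ be the smallest number of atoms of a minimiser. The representer theorem states that $m_\lambda(y)\le n$.

\subsection{Dual Certificates}

Let $\alpha=n/d$, and let $X$ and $\tX$ have rows $x_i$ and $\tx_i$. For a neuron $\theta$ put $\phi(\theta)=\sigma(\tX\theta)\in\R^n$. Its \emph{pattern} is $\operatorname{sign}(\tX\theta)\in\{-1,0,1\}^n$. Let $Z(\theta)$ be the set of zeros of the pattern, $\one_\theta$ the indicator vector of its positive entries, and $D_\theta=\diag(\one_\theta)$. Let $\Pi_\theta$ be the orthogonal projection onto $\{\tx_i:i\in Z(\theta)\}^\perp$, and set
\[
M_\theta=D_\theta\tX\Pi_\theta .
\]
This matrix depends only on the pattern. It describes how the outputs of the neuron change when it moves without changing its pattern. Finally, $\partial(\theta)$ is the set of $\beta\in[0,1]^n$ that agree with $\one_\theta$ outside $Z(\theta)$.

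We normalise the dual feasible set as
\[
\K=\big\{p\in\R^n:\ |\langle p,\phi(\theta)\rangle|\le\sqrt{nd}\ \text{ for all }\theta\in\Sd\big\}.
\]
A neuron $\theta$ is \emph{active} for $p\in\K$, with sign $s=\pm1$, if $\langle p,\phi(\theta)\rangle=s\sqrt{nd}$. In that case $\theta$ maximises $v\mapsto s\langle p,\sigma(\tX v)\rangle-\sqrt{nd}\,\|v\|$ over $\R^{d+1}$. The sum rule for Clarke subgradients gives $\beta\in\partial(\theta)$ such that
\begin{equation}\label{eq:stat}
\tX^\top(\beta\odot p)=s\sqrt{nd}\,\theta,\qquad\text{and hence}\qquad M_\theta^\top p=s\sqrt{nd}\,\theta ,
\end{equation}
where $\odot$ is the entrywise product.

Put $\gamma=\lambda\sqrt\alpha$. By convex duality, $\nu=\sum_jc_j\delta_{\theta_j}$ solves \eqref{eq:problem} if and only if there is a \emph{certificate} $p\in\K$ such that $y=\sum_jc_j\phi(\theta_j)+\gamma p$ and each $\theta_j$ is active with the sign of $c_j$. Since $\phi(\theta)=M_\theta\theta$, it follows that
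\begin{equation}\label{eq:H}
y=(H+\gamma I)p,\qquad H=\frac1{\sqrt{nd}}\sum_j|c_j|\,M_{\theta_j}M_{\theta_j}^\top .
\end{equation}
A certificate is a subgradient at $y$ of the convex function $\Psi(y)=\max_{p\in\K}\{\langle p,y\rangle-\gamma\|p\|^2/2\}$.

\subsection{Gaussian Inputs and Covering Estimates}

From now on the $x_i$ are independent $N(0,I_d)$ vectors. We fix $\kappa>1$ and $\delta\in(0,1)$, and assume $n\le d^\kappa$. Positive constants $c,C$ depend only on $\kappa$ and $\delta$ and may change from line to line. We always take $\alpha$, and hence $d$, larger than such a constant. \emph{With high probability} means with probability at least $1-C/d$. The \emph{wedge} between two neurons is $W(\theta,\theta')=\{x:(\theta\cdot\tx)(\theta'\cdot\tx)<0\}$.

\begin{lemma}\label{lem:data}
With high probability the following hold.
\begin{itemize}
\item[(G1)] Any $d+1$ of the $\tx_i$ are linearly independent, $d/2\le\|x_i\|^2\le\|\tx_i\|^2\le2d$, and $\|\tX\|\le3\sqrt n$.
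\item[(G2)] For every nonempty set $I$ of rows, $\|\tX_I\|^2\le C(d+|I|\log(en/|I|))$.
\item[(G3)] For every $k$, each union $W$ of $k$ wedges contains at least $\frac n2\Prob(x\in W)-Ckd\log\alpha$ inputs.
\item[(G4)] The patterns of any $\theta,\theta'$ differ in at most $C(n\|\theta-\theta'\|+d\log\alpha)$ places.
\end{itemize}
\end{lemma}

We also use four standard facts; see \cite{Ver18} for Gaussian widths and covering numbers.
\begin{itemize}
\item[(F1)] A set of Gaussian width at most $Cs\sqrt n$ splits into $C^n$ sets of diameter at most $s$ (Sudakov).
\item[(F2)] A set of diameter at most $t$ in $\R^k$ splits into $(5t/s)^k$ sets of diameter at most $s$, for $s\le t$.
\item[(F3)] An $\ell_1$ ball of radius $R$ in $\R^k$ meets at most $(C+CR/(hk))^k$ cubes of the grid $h\mathbb Z^k$. In particular, a set of diameter at most $Cs\sqrt Q$ in $(\R^k)^Q$ splits into $C^{kQ}$ sets on which each of the $Q$ blocks varies by at most $s$.
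\item[(F4)] Suppose $k$ vectors of length at most $s$ span a parallelepiped of volume at least $(us)^k$. For each $a\in(0,1)$, all but $ak$ of their $k$ singular values $\sigma_i$ are at least $c(u,a)s$. Indeed $\sum\log_+(\sigma_i/s)\le k$, so $\sum\log_+(s/\sigma_i)\le k\log(e/u)$.
\end{itemize}

\section{The Cost of Interpolation}

We work with labels in the convex body
\[
\Y=\big\{y\in\R^n:\ \textstyle\sum_iy_i^4\le n,\ \ \|y\|_\infty\le\sqrt\alpha\big\}.
\]
It contains the cube $[-1,1]^n$, and its elements satisfy $\|y\|\le\sqrt n$ and $\|y\|_1\le n$. We first need the size of the minimal norm (see the Appendix for a proof).

\begin{prop}\label{prop:norm}
There is $C_0=C_0(\kappa)\ge1$ such that, with high probability, $\langle p,y\rangle\le C_0n$ for all $p\in\K$ and $y\in\Y$. Consequently $\|p\|_1\le C_0n$ on $\K$, and every $y\in\Y$ is interpolated by a network with $\|\nu\|_{\mathrm{TV}}\le C_0\sqrt{n/d}$.
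\end{prop}

For random signs the order $\sqrt{n/d}$ is optimal, by the usual Rademacher bound. The harmonic networks of \cite{BELM20} reach it up to logarithmic factors, and our construction also perturbs random neurons by Hermite polynomials. Removing the logarithms is essential for what follows.

\section{Minimisers on noisy data have linearly many neurons}

We now state the main result. Volumes are Lebesgue measure in $\R^n$, so that $\vol\Y\ge2^n$.

\begin{thm}\label{thm:main}
For all $\kappa>1$ and $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $Cd\le n\le d^\kappa$. With probability at least $1-C/d$ over the inputs, for every $0\le\lambda\le c\sqrt{d/n}$,
\[
\vol\{y\in\Y:\ m_\lambda(y)\le cn\}\le\delta^n .
\]
\end{thm}

\begin{cor}\label{cor:noise}
Let $y_i=f^*(x_i)+\xi_i$, where $f^*$ is measurable and the $\xi_i$ are independent of each other and of the inputs. Suppose that the $\xi_i$ have densities bounded by $R\ge1$ and the $y_i$ have sub-Gaussian norm at most $R$. There are $c,C>0$, depending only on $\kappa$ and $R$, such that for $Cd\log d\le n\le d^\kappa$ and each $0\le\lambda\le c\sqrt{d/n}$,
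\[
cn\le m_\lambda(y)\le n
\]
with probability at least $1-C/d$. If $|y_i|\le R$, the condition $n\ge Cd\log d$ can be replaced by $n\ge Cd$.
\end{cor}

\begin{proof}
For an absolute constant $C'\ge1$, the vector $y/(C'R)$ lies in $\Y$ with high probability. Given the inputs, its density is at most $(C'R^2)^n$. Apply the theorem with $\delta=1/(2C'R^2)$, and use $m_\lambda(y)=m_{\lambda/t}(y/t)$.
\end{proof}

The theorem follows by comparing two estimates for one set of certificates. The first says that the set is large if narrow minimisers are common. The second says that it is small. The lemmas are proved in the Appendix.

\paragraph{Narrow minimisers need neurons that move:}
If a minimiser has few neurons, its output weights cannot follow a generic change of labels. The positions of the neurons must do so, in many independent directions.

\begin{defn}
A sequence $\theta_1,\theta_2,\dots$ is \emph{$\eps$-mobile} if $\|P_jM_{\theta_j}\|_F^2\ge\eps nd$ for every $j$, where $P_j$ projects onto the orthogonal complement of
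\[
\operatorname{range}(\tX)+\sum_{k<j}\operatorname{range}(D_{\theta_k}\tX).
\]
We write $\mathcal E$ for the set of $p\in\K$ that have an $\eps$-mobile sequence of $\lceil\alpha/10\rceil$ active neurons.
\end{defn}

\begin{lemma}\label{lem:jac}
There is a constant $\eps>0$ such that, with high probability, for all $\lambda\le\eps\sqrt{d/n}$, integers $m\le n/4$, and $r\in(0,1]$,
\[
\vol\{y\in\Y:m_\lambda(y)\le m\}\le(\delta/2)^n+C^nr^{-m}\vol(\mathcal E+r\Y).
\]
\end{lemma}

We fix this $\eps$ and simply say \emph{mobile}. Subsequences of mobile sequences are mobile.

\begin{lemma}\label{lem:mobile}
There is a constant $\eps_1\in(0,1)$ such that, with high probability, every mobile sequence has the following properties.
\begin{itemize}
\item[(M1)] $P_jM_{\theta_j}$ has at least $\eps_1d$ singular values of size at least $\eps_1\sqrt n$, and $|Z(\theta_j)|\le(1-\eps_1)d$.
\item[(M2)] $\one_{\theta_j}$ is at distance at least $\eps_1\sqrt n$ from the span of the $\one_{\theta_k}$, $k<j$.
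\item[(M3)] The weight part of $\theta_j$ has length at least $\eps_1$, and $\|\theta_j\pm\theta_k\|\ge\eps_1$ for $k\ne j$.
\end{itemize}
\end{lemma}

The cells of the hyperplane arrangement have size about $1/\alpha$. We use two slightly larger scales $r\ll\eta$, defined by
\begin{equation}\label{eq:scales}
b=\frac{\eps_1}{400\kappa},\quad a=\frac{b\eps_1}{50},\quad A=\alpha^a,\quad B=\alpha^b,\quad r=\frac A\alpha,\quad\eta=\frac B\alpha .
\end{equation}

\begin{prop}\label{prop:small}
There is a constant $c_*>0$ such that, with high probability, $\vol(\mathcal E+r\Y)\le C^n\alpha^{-c_*n}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=\min(c_*/2,\eps,1/4)$ and $m=\lfloor cn\rfloor$. Since $r\ge1/\alpha$, the second term in Lemma \ref{lem:jac} is at most $C^n\alpha^{-c_*n/2}$. This is below $(\delta/2)^n$ for large $\alpha$.
\end{proof}

It remains to prove Proposition \ref{prop:small}. We will show that a description of a certificate at precision $\eta$ nearly determines its mobile neurons at the finer precision $r$. By \eqref{eq:stat}, it then determines a constant fraction of the coordinates of the certificate, in a suitable basis, at precision $r$ as well.

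\paragraph{Locating neurons at the coarse scale:}
We first pass to a well-conditioned subsequence. Call a coordinate of $p$ \emph{small} if $|p_i|<\alpha^{-1/10}$.

\begin{lemma}\label{lem:select}
There are constants $\eps_2,q\in(0,1/20)$ such that the following holds with high probability. Every $p\in\mathcal E$ with at most $\eps_2n$ small coordinates has a mobile sequence $U=(\theta_1,\dots,\theta_Q)$ of $Q=\lfloor q\alpha\rfloor$ active neurons such that:
\begin{itemize}
\item[(a)] whenever $r\le\|\theta'-\theta_j\|\le1$, the wedge $W(\theta_j,\theta')$ contains at least $d$ inputs $x_i$ for which $p_i$ is not small;
\item[(b)] all but $aQd$ of the $Q(d+1)$ singular values of $[D_{\theta_1}\tX,\dots,D_{\theta_Q}\tX]$ are at least $c\sqrt n$.
\end{itemize}
\end{lemma}

For fixed signs $s_j$, put $\Phi(U)=Q^{-1/2}\sum_js_j\phi(\theta_j)$. This single vector nearly determines all $Q$ neurons.

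\begin{lemma}\label{lem:locate}
With high probability, any family of sequences satisfying (b), on which $\Phi$ varies by at most $\eta\sqrt n$, splits into $C^nA^{6Qd}$ classes in which every $\theta_j$ varies by at most $\eta$.
\end{lemma}

\paragraph{Isolating neurons at the fine scale:}
Here the kinks of the ReLU enter. When a neuron crosses datapoints, the left side of \eqref{eq:stat} jumps. To restore $d$ equations, a mobile neuron has only $(1-\eps_1)d$ free entries of $\beta$. Hence few nearby positions can be stationary. The next lemma makes this precise for all $p$ at once, so the dependence of $p$ on the data does no harm.

\begin{lemma}\label{lem:isolate}
With high probability the following hold.
\begin{itemize}
\item[(i)] A set of neurons of diameter at most $r$ realises at most $C^dA^{4d}$ patterns.
\item[(ii)] Let $\|p\|_1\le C_0n$. Consider a family of pairs $(\theta,\beta)$ with $\beta\in\partial(\theta)$ and $|Z(\theta)|\le(1-\eps_1)d$. Suppose $\theta$ varies by at most $\eta$ and $X^\top(\beta\odot p)$ varies by at most $\alpha^{-1/4}d$. Then the family splits into $e^d$ classes in which $\beta\odot p$ varies by at most $5\alpha^{-1/8}\sqrt d$.
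\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Suppose first that $p$ has more than $\eps_2n$ small coordinates. Every point of $p+r\Y$ then has $\ell_1$ norm at most $Cn$ and at least $\eps_2n$ coordinates of size at most $2\alpha^{-1/10}$. All such points together have volume at most $C^n\alpha^{-\eps_2n/10}$.

To each remaining $p\in\mathcal E$ attach a sequence $U$ from Lemma \ref{lem:select}, its signs $s_j$, and vectors $\beta_j$ satisfying \eqref{eq:stat}. We partition these certificates in five steps.

\emph{Step 1: the certificate at scale $\eta$.} Fix the signs, in $2^Q$ ways. By Gaussian contraction, $\{\phi(\theta)\}$ has width at most $\|\tX\|_F$, so the range of $\Phi$ has width at most $\sqrt{2Qnd}\le n$. By (F1) it splits into $C^n$ sets of diameter $\sqrt n$. So does $\K$, by Proposition \ref{prop:norm} and (F3). By (F2) we obtain $(C/\eta)^n$ classes in which $p+\Phi(U)$ varies by at most $\eta\sqrt n$.

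Since $U$ is active for $p$, it maximises $\langle p,\Phi(\cdot)\rangle$. Any two members therefore satisfy
\[
\langle p-p',\Phi(U)-\Phi(U')\rangle\ge0 .
\]
It follows that $p$ and $\Phi(U)$ each vary by at most $\eta\sqrt n$ within a class.

\emph{Step 2: the neurons at scale $\eta$.} By Lemma \ref{lem:locate}, a further factor $C^nA^{6Qd}$ makes every $\theta_j$ vary by at most $\eta$.

\emph{Step 3: the stationarity equations.} In each class fix a member $(p^*,U^*,\beta^*)$. The linear map $p\mapsto(X^\top(\beta_j^*\odot p))_{j\le Q}$ has Frobenius norm at most $\sqrt{2Qnd}$. The image of the class thus has width at most $\eta\sqrt n\sqrt{2Qnd}$. By (F1) and (F3), a factor $C^n$ makes each $X^\top(\beta_j^*\odot p)$ vary by at most $\eta\sqrt{nd}$. Now write
\[
X^\top(\beta_j\odot p^*)=X^\top(\beta_j\odot p)+X^\top\big(\beta_j^*\odot(p^*-p)\big)+X^\top\big((\beta_j-\beta_j^*)\odot(p^*-p)\big).
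\]
The first term varies by at most $\eta\sqrt{nd}=Bd/\sqrt\alpha$, by \eqref{eq:stat}, and so does the second. By (G1) and (G4), $\beta_j-\beta_j^*$ has at most $CBd$ nonzero entries. By (G2), the third term has length at most $C\sqrt{Bd\log\alpha}\cdot\eta\sqrt n\le B^2d/\sqrt\alpha$. Hence $X^\top(\beta_j\odot p^*)$ varies by at most $\alpha^{-1/4}d$.

\emph{Step 4: the neurons at scale $r$.} By (M1), Lemma \ref{lem:isolate}(ii) applies to $p^*$ for every $j$. At the cost of a factor $e^{Qd}$, each $\beta_j\odot p^*$ varies by at most $5\alpha^{-1/8}\sqrt d$. If two members had $\|\theta_j-\theta_j'\|\ge r$, property (a) would give
\[
\|(\beta_j-\beta_j')\odot p^*\|\ge\alpha^{-1/10}\sqrt d-\|p-p^*\|>5\alpha^{-1/8}\sqrt d ,
\]
a contradiction. So each $\theta_j$ varies by at most $r$. By Lemma \ref{lem:isolate}(i), a factor $C^nA^{4Qd}$ fixes all the patterns, and with them the matrix $M=[M_{\theta_1},\dots,M_{\theta_Q}]$.

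\emph{Step 5: the certificate at scale $r$.} By (M1), choose matrices $F_j$ with $k=\lceil\eps_1d\rceil$ orthonormal columns such that all singular values of $P_jM_{\theta_j}F_j$ are at least $\eps_1\sqrt n$. Since $P_j$ annihilates the earlier blocks, the columns of $[M_{\theta_j}F_j]_{j\le Q}$ span a volume at least $(\eps_1\sqrt n)^{kQ}$. They have length at most $3\sqrt n$. By (F4), $M$ has at least $\eps_1Qd/2$ singular values of size at least $c\sqrt n$.

By \eqref{eq:stat}, $M^\top p$ varies by at most $r\sqrt{Qnd}\le rn$. So the projection of $p$ onto a subspace of dimension at least $\eps_1Qd/2$ varies by at most $Cr\sqrt n$. By (F2), each class splits into $C^n(\eta/r)^{n-\eps_1Qd/2}$ sets of diameter at most $r\sqrt n$.

The total number of these sets is at most
\[
C^nr^{-n}A^{10Qd}(A/B)^{\eps_1Qd/2}\le C^nr^{-n}\alpha^{-b\eps_1Qd/4}.
\]
After adding $r\Y$, each has volume at most $(Cr)^n$. Since $Qd\ge qn/2$, the proposition holds with $c_*=\min(\eps_2/10,\,b\eps_1q/8)$.
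\end{proof}

\paragraph{$\ell_1$ versus $\ell_0$:}
Any labels on inputs in general position can be interpolated with $4\lceil n/d\rceil$ neurons \cite{BELM20}. In the setting of Corollary \ref{cor:noise}, the narrowest minimum-norm interpolant is therefore wider than the sparsest interpolant by a factor $\Theta(d)$. By the two classical bounds, this ratio is at most $d+1$ for generic labels.

The excess belongs to the learned function and not only to its representation. A minimiser has finite support \cite{dDB20}; suppose its function has $k$ kink hyperplanes. These carry at most $2k$ atoms. Apart from the two constant neurons, all other atoms come in antipodal pairs that compute affine functions, and such pairs can be merged into one without increasing the norm. Hence $2k+4\ge m_\lambda(y)$, and every shallow ReLU network that computes the same function has $\Omega(n)$ neurons.

\paragraph{Consequences for training at finite width:}
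In the same setting, a network of width below $cn$ cannot attain the infinite-width optimum, whatever algorithm trains it, while width $n$ suffices. Attaining the optimum thus takes $\Theta(nd)$ parameters, against $\Theta(n)$ for fitting the data. The range of $\lambda$ is optimal up to a constant: if the labels are independent centred sub-Gaussian noise and $\lambda\ge C\sqrt{d/n}$, the Rademacher bound shows that $\nu=0$ is a minimiser with high probability.

\section{Conclusions}

On high-dimensional Gaussian data with noisy labels, the narrowest network selected by weight decay has $\Theta(n)$ neurons. The sparsity produced by the variation norm is, up to a constant, only what the representer theorem already guarantees. Support recovery results for noiseless or nearly noiseless labels do not extend to a fixed noise level when the penalty is small.

Our constants are small and not optimised. The picture of stuck neurons suggests that $m_0(y)/n\to1$ as $n/d\to\infty$, but we do not prove this. The theorem concerns exact minimisers, and it does not exclude narrower networks of nearly minimal norm. Other input distributions, and the label-noise regulariser also studied in \cite{dDB20}, remain open.

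\newpage
\appendix

\section{Additional Proofs}

\paragraph{Proof of Lemma \ref{lem:data}}
\begin{proof}
We first record three estimates for neurons with $\|\theta_j-\theta_j'\|=t$, $j=1,2$:
\begin{align}
&\Prob(|\theta_1\cdot\tx|\le t)\le Ct,\qquad \Prob\big(W(\theta_1,\theta_1')\big)\le Ct,\label{eq:w1}\\
&\Prob\big(W(\theta_1,\theta_1')\big)\ge c(u)\,t\quad\text{if the weight part of $\theta_1$ has length at least $u$},\label{eq:w2}\\
&\Prob\big(W(\theta_1,\theta_1')\cap W(\theta_2,\theta_2')\big)\le Ct^2/u\quad\text{if }\|\theta_1\pm\theta_2\|\ge u .\label{eq:w3}
\end{align}
Project $x$ onto a four-dimensional space containing the weight parts, append the coordinate $1$, and normalise. The resulting point $\zeta\in\mathbb S^4$ has density proportional to $\zeta_5^{-5}\exp(-\zeta_5^{-2}/2)$ on $\{\zeta_5>0\}$. This density is bounded above, and bounded below on each set $\{\zeta_5\ge t'\}$ with $t'>0$.

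For the uniform measure on $\mathbb S^4$, a slab of half-width $t$ has measure at most $Ct$. Two slabs of half-widths $t,t'$ at angle $\psi$ meet in measure at most $Ctt'/\sin\psi$. The wedge $W(\theta_1,\theta_1')$ is antipodally symmetric, has measure at least $t/\pi$, and lies in $\{|\theta_1\cdot\zeta|\le t\}$. This gives \eqref{eq:w1} and \eqref{eq:w3}. Removing from the wedge the slab $\{|\zeta_5|\le cu\}$ gives \eqref{eq:w2}.

Property (G1) is standard. For (G2), use $\Prob(\|X_I\|>\sqrt d+\sqrt{|I|}+t)\le e^{-t^2/2}$ and a union bound.

The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL05} imply the following. If a class has at most $S$ traces on any $2n$ points, then with probability $1-e^{-t}$ the number of inputs in each of its sets $W$ lies between $\frac n2\Prob(W)-C(\log S+t+1)$ and $2n\Prob(W)+C(\log S+t+1)$. Unions of $k$ wedges have $S\le\alpha^{Ckd}$. Taking $t=kd$ gives (G3). The upper bound for $k=1$, with \eqref{eq:w1} and $|Z(\theta)|\le d$, gives (G4).
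\end{proof}

\paragraph{Proof of Proposition \ref{prop:norm}}
\begin{proof}
Let $\hat x_i=x_i/\|x_i\|$ and $t_{ik}=\hat x_i\cdot\hat x_k$. With high probability $|t_{ik}|\le d^{-2/5}$ for $i\ne k$, and $\sum_{k\ne i}t_{ik}^4\le Cn/d^2$ for all $i$. The second claim follows from a fourth-moment bound for the sum, whose terms are independent given $x_i$. The matrix $(t_{ik}^j)$ thus has norm at most $2$ for $j\ge3\kappa$. Its norm is at most $n$ for every $j\ge0$.

Fix an integer $\ell\ge7\kappa$ with $\ell\equiv1\pmod4$. Choose distinct $s_0,\dots,s_\ell\in(0,1/2]$ and coefficients $e_u$ such that $\sum_ue_us_u^j$ is $0$ for $0\le j<\ell$ and $1$ for $j=\ell$. With $z'$ standard normal, put
\[
\Gamma(z,t)=\sum_ue_u\,\E\,\sigma\big(s_uz+\sqrt{1-s_u^2}\,z'+t\big).
\]
Each $t$-derivative of $\Gamma$ of positive order is bounded. Let $\He_j$ be the monic Hermite polynomials and $\varphi$ the Gaussian density. For standard normal $z$, Mehler's formula gives
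\begin{equation}\label{eq:mehler}
\E[\Gamma(z,t)\He_j(z)]=0\quad(j<\ell),\qquad \E[\Gamma(z,t)\He_\ell(z)]=\varphi^{(\ell-2)}(t).
\end{equation}

Fix $p\in\K$ and let $y$ maximise $\langle p,y\rangle$ over $\Y$. Then $p_iy_i\ge0$ and $\langle p,y\rangle\ge\|p\|_1$. Put $\mu=y/\sqrt\alpha$. We have $\|\mu\|_\infty\le1$ and $\|\mu\|^2\le d$, and Cauchy--Schwarz gives $\sum_{k\ne i}\mu_k^2t_{ik}^2\le C$. For independent $g,g'\sim N(0,I_d)$ and a small constant $\tau>0$, define
\[
v=\sum_k\mu_k\He_\ell(g\cdot\hat x_k)\,\hat x_k,\qquad
f(x)=\frac1{\sqrt d}\sum_ue_u\,\E\,\sigma\big((s_ug+\sqrt{1-s_u^2}\,g'+\tau v)\cdot x\big).
\]
Since $\E\|v\|^2=\ell!\sum_{i,k}\mu_i\mu_kt_{ik}^{\ell+1}\le Cd$, homogeneity and $p\in\K$ give $\sum_ip_if(x_i)\le C\sqrt{nd}$.

To evaluate $f(x_i)$, let $z=g\cdot\hat x_i$ and $G=\sum_{k\ne i}\mu_kt_{ik}\He_\ell(g\cdot\hat x_k)$. Then
\[
f(x_i)=\frac{\|x_i\|}{\sqrt d}\,\E\,\Gamma\big(z,\tau\mu_i\He_\ell(z)+\tau G\big).
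\]
Expand $G=\sum_{j\le\ell}G_j\He_j(z)$, where the $G_j$ are polynomials in the part of $g$ orthogonal to $\hat x_i$. We have
\[
j!\,G_j=\E_z\,\partial_z^jG,\qquad \partial_z^jG=\frac{\ell!}{(\ell-j)!}\sum_{k\ne i}\mu_kt_{ik}^{j+1}\He_{\ell-j}(g\cdot\hat x_k).
\]
So $\|G_j\|_{L^2}\le Cd^{-2j/5}$ if $\ell-j\ge3\kappa$. Otherwise $j>4\kappa$ and $\|G_j\|_{L^2}\le C\sqrt n\,d^{-2j/5}$. In both cases $\tilde G_j=d^{j/4}G_j$ has bounded $L^2$ norm, and by hypercontractivity bounded moments of every fixed order.

Let $F(t)=\E\,\Gamma\big(z,\tau\sum_jt^j\tilde G_j\He_j(z)\big)$. Its $j$th derivative at $0$ is a sum of expectations of terms $\partial_2^u\Gamma(z,\tau\tilde G_0)$ times a polynomial in $z$ of degree at most $j$, with coefficients independent of $z$. By \eqref{eq:mehler} these vanish for $j<\ell$. As $|F^{(\ell)}|\le C$ on $[0,1]$,
\[
|\E\,\Gamma(z,\tau G)|=|F(d^{-1/4})|\le Cd^{-\ell/4}.
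\]
Taylor's formula and \eqref{eq:mehler} also give
\[
\E\big[\Gamma(z,\tau\mu_i\He_\ell(z)+\tau G)-\Gamma(z,\tau G)\big]=\tau\mu_i\big(\varphi^{(\ell-1)}(0)+O(\tau)\big),
\]
and $\varphi^{(\ell-1)}(0)>0$. For small $\tau$ we conclude that
\[
C\sqrt{nd}\ge\sum_ip_if(x_i)\ge c\,\alpha^{-1/2}\langle p,y\rangle-Cd^{-\ell/4}\|p\|_1\ge\tfrac c2\,\alpha^{-1/2}\langle p,y\rangle .
\]
Thus $\langle p,y\rangle\le C_0n$. In particular $\K$ is bounded, so the $\phi(\theta)$ span $\R^n$. By duality, the minimal norm of an interpolant of any $y$ is $\max_{p\in\K}\langle p,y\rangle/\sqrt{nd}$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:jac}}
\begin{proof}
The optimality conditions for a network with at most $m$ atoms are semialgebraic. By definable choice and $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdD98}, the set $\{y\in\Y:m_\lambda(y)\le m\}$ is, up to a null set, a finite disjoint union of open sets with the following property. On each there are a minimiser $\sum_jc_j\delta_{\theta_j}$ with at most $m$ atoms and a certificate $p$, all $C^1$ in $y$, with constant signs and patterns. There $p=\nabla\Psi$, so its Jacobian $J$ is symmetric and positive semidefinite.

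Put $G=H+\gamma I$, where $\gamma\le\eps\le1$. Every minimiser has norm at most $C_0\sqrt\alpha$, by comparison with the interpolant of Proposition \ref{prop:norm}. Also $\|M_\theta\|_F^2\le2nd$. Hence $\tr G\le Cn$.

Differentiate \eqref{eq:H}. The matrices $M_{\theta_j}$ are locally constant, so
\[
I=GJ+\sum_j\phi(\theta_j)\,\nabla c_j^\top .
\]
Transposing shows that $JGu=u$ on the space $T$ orthogonal to all $\phi(\theta_j)$, which has dimension at least $n-m$. Cauchy--Schwarz for the form $J$ gives
\begin{equation}\label{eq:cs}
\|u\|^4=\langle u,JGu\rangle^2\le\langle u,Ju\rangle\,\langle u,Gu\rangle\qquad(u\in T).
\end{equation}
Let $j_1\le\dots\le j_n$ be the eigenvalues of $J$. For $k>m$, the span of the first $k$ eigenvectors meets $T$ in dimension at least $k-m$. So \eqref{eq:cs} gives $j_k\ge(k-m)/\tr G$, and therefore
\begin{equation}\label{eq:det}
\det(J+rI)\ge C^{-n}r^m .
\end{equation}

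Subgradients of $\Psi$ are monotone, so $y\mapsto p(y)+ry$ is injective on the union of the open sets. For $r=1$ its image lies in an $\ell_1$ ball of radius $Cn$. Hence $\int\det(I+J)\,dy\le C^n$. Outside a set of volume $(\delta/2)^n$ we have $\det(I+J)\le(2C/\delta)^n$, and then at most $n/4$ eigenvalues of $J$ exceed $C_1=(2C/\delta)^4$. Let $\mathcal B$ be the set of these remaining labels, and put $\eps=1/(8C_0C_1)$.

Fix $y\in\mathcal B$. By \eqref{eq:cs} and $\gamma\le\eps$, we have $\langle u,Hu\rangle\ge\|u\|^2/(2C_1)$ on a subspace of dimension at least $n/2$. So $\tr(PHP)\ge n/(8C_1)$ for every orthogonal projection $P$ of corank at most $n/4$. Since $\sum_j|c_j|\le C_0\sqrt\alpha$, some neuron of the minimiser has $\|PM_{\theta_j}\|_F^2\ge\eps nd$. Choosing neurons greedily gives a mobile sequence of length $\lceil\alpha/10\rceil$, because $\lceil\alpha/10\rceil(d+1)\le n/4$. Thus $p(y)\in\mathcal E$.

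Finally, $y\mapsto p(y)+ry$ maps $\mathcal B$ injectively into $\mathcal E+r\Y$. The change of variables formula and \eqref{eq:det} finish the proof.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:mobile}}
\begin{proof}
The $d+1$ squared singular values of $P_jM_{\theta_j}$ are at most $9n$ and sum to at least $\eps nd$. So at least $\eps d/18$ of them exceed $\eps n/4$. By (G1), $\operatorname{rank}\Pi_{\theta_j}=d+1-|Z(\theta_j)|$. This gives (M1).

Let $z$ be the component of $\one_{\theta_j}$ orthogonal to the all-ones vector $\one$ and to the earlier $\one_{\theta_k}$. Then $P_jD_{\theta_j}\tX=P_j\diag(z)\tX$, so $\eps nd\le2d\|z\|^2$. This gives (M2). It also shows that $\one_{\theta_j}$ differs in at least $\eps n/2$ places from each of $0$, $\one$, $\one_{\theta_k}$ and $\one-\one_{\theta_k}$, for $k<j$. By (G4), $\theta_j$ is at distance at least $c\eps$ from $\pm(0,1)$ and from $\pm\theta_k$, which gives (M3).
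\end{proof}

\paragraph{Proof of Lemma \ref{lem:select}}
\begin{proof}
\emph{Property (a).} Start with a mobile sequence of $\lceil\alpha/10\rceil$ active neurons. Wedges grow along geodesics, so a neuron violating (a) does so for some $\theta'$ at distance exactly $r$. Suppose $k=\lfloor c'/r\rfloor$ neurons violate it, where $c'$ is a small constant. By (M3), \eqref{eq:w2}, \eqref{eq:w3} and Bonferroni's inequality, the union of their wedges has probability at least $ckr-Ck^2r^2\ge c''>0$. Since $kd\le n/A$, (G3) shows that $p$ has at least $c''n/2-Ckd\log\alpha-kd\ge c''n/4$ small coordinates. This is impossible if $\eps_2<c''/4$. As $k\le\alpha/20$, at least $\alpha/20$ neurons satisfy (a).

\emph{Property (b).} Keep $Q_1=\lfloor q_1\alpha\rfloor$ of these neurons. The constant $q_1$ is chosen last, and until then no constant depends on it. Replace each neuron by a nearest point of a fixed $q_1^2$-net. By (G4), each pattern changes in at most $Cq_1^2n$ places. There are at most $\exp(Cq_1\log(1/q_1)n)$ net sequences. So an event that has probability $1-e^{-cn}$ for each of them holds for all of them with high probability. For a net sequence $(\bar\theta_j)$, let $F_j(x)=1\{\bar\theta_j\cdot\tx>0\}$ and $F=(F_j)_j$. We pass from the sample to the population, prove the rank bound there, and return to the sample.

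\emph{From the sample to the population.} By (M2) and (F4), the matrix with columns $\one_{\theta_j}$ has at least $3Q_1/4$ singular values of size at least $c\sqrt n$. Hence, for a constant $s>0$ and every subspace $V$ of dimension at least $Q_1/2$, the projection $P_V$ satisfies
\[
\frac1n\sum_i\|P_VF(x_i)\|^2\ge2sQ_1 .
\]
Take for $V$ the span of the lowest $\lceil Q_1/2\rceil$ eigenvectors of $\E FF^\top$. Since $\|F\|^2\le Q_1$, Hoeffding's inequality gives $\E\|P_VF\|^2\ge sQ_1$, outside an event of probability $e^{-cn}$. So half of the eigenvalues of $\E FF^\top$ are at least $s$. The operator $u\mapsto\sum_ju_jF_j$ into Gaussian $L^2$ thus has nuclear norm at least $c_1Q_1$, with $c_1=\sqrt s/2$.

Indicators of half-lines form a relatively compact subset of Gaussian $L^2$. So there is a constant $\ell$ such that projecting onto polynomials of degree at most $\ell$ changes each $F_j$ by at most $c_1/2$. The projected operator has nuclear norm at least $c_1Q_1/2$. Its polar decomposition gives polynomials $g_j$ of degree at most $\ell$ with
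\[
\Big\|\sum_ju_jg_j\Big\|\le\|u\|,\qquad\sum_j\langle g_j,F_j\rangle\ge c_1Q_1/2 .
\]
Each term of the last sum is at most $1$. So at least $c_1Q_1/4$ indices are \emph{good}, meaning $\langle g_j,F_j\rangle\ge c_1/4$.

\emph{Rank in the population.} Define operators from $(\R^d)^{Q_1}$ to $L^2$ by
\[
\mathcal Lv=\sum_jF_j\,v_j\cdot x,\qquad\mathcal Gv=\sum_j(v_j\cdot x-\partial_{v_j})g_j .
\]
The second is the adjoint of the gradient applied to $\sum_jg_jv_j$, so $\|\mathcal G\|\le\sqrt{\ell+1}$. The first has squared Hilbert--Schmidt norm at most $Q_1d$. Thus $\|\mathcal G^*\mathcal L\|_F^2\le CQ_1d$. Integrating by parts in directions orthogonal to the weight part of $\bar\theta_j$ shows that the $j$th diagonal block of $\mathcal G^*\mathcal L$ is $\langle g_j,F_j\rangle I_d$, up to a matrix of rank one.

Put $q=q_0q_1$ and $Q=\lfloor q\alpha\rfloor$. Averaging over subsets gives $Q$ good indices whose off-diagonal blocks have total squared Frobenius norm at most $Cq_0Qd$. Fix such a subset as a function of the net sequence, and restrict everything to it. By Weyl's inequality, all but $Q+Cq_0Qd$ singular values of $\mathcal G^*\mathcal L$ are at least $c_1/8$. Choose $q_0$ so that this number is at most $aQd/4$. With $w(x)=F(x)\otimes x\in\R^{Qd}$, all but $aQd/4$ eigenvalues of $\E ww^\top=\mathcal L^*\mathcal L$ are then at least $c$.

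\emph{Back to the sample.} If $\dim V\ge aQd/2$, then $\E\|P_Vw\|^2\ge cQd$, while $\E\|w\|^4\le3(Qd)^2$. By the Paley--Zygmund inequality, $\|P_Vw\|^2\ge c_2Qd$ with probability at least $c_2$, for a constant $c_2>0$. Scan the rows $w(x_i)$ in order, keeping a row if its squared distance from the span of those already kept is at least $c_2Qd$. For small $q_1$ we have $Qd\le c_2n/2$, and then with probability $1-e^{-cn}$ we keep at least $(1-a/2)Qd$ rows. Their squared lengths are at most $2Qd$. By (F4), the matrix with rows $w(x_i)$ has at least $(1-5a/8)Qd$ singular values of size at least $2c_3\sqrt{Qd}$, for a constant $c_3>0$.

Returning from the net to the original neurons changes this matrix by at most $Cq_1^2nQd$ in squared Frobenius norm. At most $Cq_1^2n$ of those singular values can therefore fall below $c_3\sqrt{Qd}$. For small $q_1$ this is at most $aQd/8$. The bias columns add only $Q\le aQd/4$ dimensions. We now fix $q_1$; since $Qd\ge qn/2$, property (b) follows.
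\end{proof}

\paragraph{Proof of Lemma \ref{lem:locate}}
\begin{proof}
Say that a class has size $t$ if every $\theta_j$ varies in it by at most $t$. By (F2) we may start with $C^nA^{5Qd}$ classes of size $A^{-4}$. We show that a class of size $t\in(\eta,A^{-4}]$ splits into $C^nA^{aQd}$ classes of size $t'=\max(t/A,\eta)$. At most $1/a$ such refinements are needed, which gives the stated count.

Fix a member $U^*$ and write
\[
\phi(\theta_j)-\phi(\theta_j^*)=D_{\theta_j^*}\tX(\theta_j-\theta_j^*)+R_j(\theta_j).
\]
The remainder vanishes where the two patterns agree, so by (G4) it has at most $Cnt$ nonzero entries. They are bounded by those of $|\tX(\theta_j-\theta_j^*)|$. By (G2), $\|R_j\|\le Ct^{3/2}\sqrt{n\log(1/t)}$. Also $R_j$ is $6\sqrt n$-Lipschitz on a subset of a ball of radius $t$ in $\R^{d+1}$. Dudley's inequality bounds the width of its range by
\[
Ct^{3/2}\log(1/t)\sqrt{nd}\le Ct^{5/4}\sqrt{nd}\le Ct'\sqrt{nd}.
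\]
So $Q^{-1/2}\sum_js_jR_j$ ranges over a set of width at most $Ct'n$. By (F1), a factor $C^n$ makes it vary by at most $t'\sqrt n$.

Since $\Phi$ varies by at most $t'\sqrt n$, the linear expression $\sum_js_jD_{\theta_j^*}\tX\theta_j$ now varies by at most $2t'\sqrt{nQ}$. By (b), the projection of $U$ onto a subspace of codimension at most $aQd$ varies by at most $Ct'\sqrt Q$. The other component varies by at most $t\sqrt Q$, and by (F2) a factor $(5A)^{aQd}$ reduces this to $t'\sqrt Q$. Applying (F3) gives classes of size $t'$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:isolate}}
\begin{proof}
Let $\mathcal N$ be a maximal $\rho$-separated subset of $\Sd$, with $\rho=1/(\alpha A^2)$. Then $|\mathcal N|\le\alpha^{3d}$. By \eqref{eq:w1} and the bound $\Prob(\mathrm{Bin}(n,u)\ge k)\le(enu/k)^k$, with high probability every $v\in\mathcal N$ satisfies
\begin{equation}\label{eq:slabs}
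\#\{i:|v\cdot\tx_i|\le A\rho\}\le5d/a,\qquad\#\{i:|v\cdot\tx_i|\le2A\eta\}\le B^2d .
\end{equation}
Applying (G2) with $|I|=\lfloor d/A\rfloor+1$ shows that every vector $u$ satisfies
\begin{equation}\label{eq:tails}
\#\{i:|u\cdot\tx_i|>A\|u\|\}\le d/A .
\end{equation}
There are at most $2^d$ index sets of size at most $d/A$.

Let $\mathcal P(v)$ be the list of vectors in $\{-1,0,1\}^n$ that agree with the pattern of $v$, except on the first set in \eqref{eq:slabs} and on at most $d/A$ further indices. This list is determined by $\tX v$. Under \eqref{eq:slabs} it has at most $C^d$ members. By \eqref{eq:tails} it contains the pattern of every neuron within $\rho$ of $v$. A set of diameter $r$ is covered by $(Cr/\rho)^{d+1}\le C^dA^{4d}$ such neighbourhoods. This proves (i).

For (ii), put $h=\alpha^{-1/4}$, $\Delta_*=\alpha^{-1/8}\sqrt d$ and $K=\lceil B^3\rceil$. By \eqref{eq:scales}, $K\le2d^{1/100}$, so $n^{2K}\le e^d$.

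\emph{Discretisation.} Choose $\bar\theta\in\mathcal N$ within $2\eta$ of all neurons of the family. Let $S=\{i:|\bar\theta\cdot\tx_i|\le2A\eta\}$. For a member $(\theta,\beta)$, let $Z'$ be the union of $Z(\theta)$ and the indices with $|(\theta-\bar\theta)\cdot\tx_i|>2A\eta$. By \eqref{eq:tails}, $|Z'|\le(1-\eps_1/2)d$. The vector $(\beta-\one_{\bar\theta})\odot p$ is supported on $S\cup Z'$.

Round its entries towards zero to multiples of $h$, and call the result $\omega$. Let $\bar p$ be the restriction of $p$ to $S$, rounded in the same way. Then
\begin{equation}\label{eq:form}
\omega\in h\mathbb Z^n,\qquad\|\omega\|_1\le C_0n,\qquad\omega=(\one_\theta-\one_{\bar\theta})\odot\bar p\ \text{ outside }Z'.
\end{equation}
The rounding error has at most $2B^2d$ nonzero entries, and length at most $2hB\sqrt d\le\Delta_*/4$. By (G2) and the hypothesis, $X^\top\omega$ varies over the family by at most $hB^3d$.

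Call $\omega_0,\dots,\omega_K$ a \emph{chain} if, for $k\ge1$, the distance $\Delta_k$ of $\omega_k$ from the affine hull of its predecessors is at least $\Delta_*$, and $\|X^\top(\omega_k-\omega_0)\|\le hB^3d$. Suppose the family contains no chain. Then all its vectors $\omega$ lie within $\Delta_*$ of an affine space of dimension less than $K$. They are covered by $n^{2K}\le e^d$ balls of radius $2\Delta_*$, and (ii) follows. So it suffices to show that, with high probability, no family contains a chain.

\emph{Counting chains.} Fix $\bar\theta\in\mathcal N$ and points $v_0,\dots,v_K\in\mathcal N$ within $3\eta$ of it. These stand for the net points nearest to the neurons of the chain. There are at most $(C\eta/\rho)^{d+1}\le B^{2d}$ choices for each $v_k$. Let $E\subset\R^d$ be the span of the weight parts of these $K+2$ points, and condition on the projections of the inputs onto $E$. This determines $S$, $\one_{\bar\theta}$ and the lists $\mathcal P(v_k)$. We may assume that \eqref{eq:slabs} holds at these points. The projections onto $E^\perp$ remain independent standard Gaussians, in dimension at least $(1-\eps_1/4)d$.

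By (F3) there are at most $\alpha^{2B^2d}$ choices of $\bar p$. Given $\bar p$, a \emph{candidate} for $\omega_k$ is a vector of the form \eqref{eq:form}, where the pattern belongs to $\mathcal P(v_k)$ and has at most $(1-\eps_1)d$ zeros, and $Z'$ consists of those zeros and at most $d/A$ further indices. The candidates are determined by the conditioning. There are $C^d$ choices of the pattern and of $Z'$, and at most $\alpha^{3d}$ candidates for $\omega_0$.

Fix $\omega_0,\dots,\omega_{k-1}$ and $\Delta\ge\Delta_*$. The candidates with $\Delta_k\in[\Delta,2\Delta)$ lie in $n^{2K}$ balls of radius $3\Delta$. Only their entries in $Z'$ are free. By (F3), their number is at most
\[
C^d\Big(\frac{\Delta}{h\sqrt d}\Big)^{(1-\eps_1/2)d}.
\]
For any one of them, consider the projection of $X^\top(\omega_k-\omega_0)$ onto $E^\perp$. Given the corresponding vectors for smaller indices, it is Gaussian with covariance $\Delta_k^2I$. The conditional probability that its length is at most $hB^3d$ is therefore at most
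\[
\Big(\frac{CB^3h\sqrt d}{\Delta}\Big)^{(1-\eps_1/4)d}.
\]
Multiply these two bounds and sum over $\Delta=2^j\Delta_*$, $j\ge0$. Since $h\sqrt d/\Delta_*=\alpha^{-1/8}$, the sum is at most $C^dB^{3d}\alpha^{-\eps_1d/32}$. Including the choice of $v_k$, each of the $K$ steps contributes a factor at most
\[
C^dB^{5d}\alpha^{-\eps_1d/32}\le\alpha^{-\eps_1d/64}.
\]
There are at most $\alpha^{CB^2d}$ choices of $\bar\theta$, $v_0$, $\bar p$ and $\omega_0$. The probability that \eqref{eq:slabs} holds and some candidates form a chain is thus at most
\[
\alpha^{CB^2d-\eps_1B^3d/64}\le e^{-d}.\qedhere
\]
\end{proof}

\end{document}
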